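# Dynamic Mediation Analysis with a Finite-State Hidden Confounder: A Sharp Threshold for Generic Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomizing a treatment does not remove confounding between mediators and outcome. We show that repeated randomization can nevertheless reveal the confounder. Consider a Markov mediation process with $S$ observed states and $q\ge2$ treatment arms, whose time-invariant transition law depends on a hidden process with $r$ states. The hidden process is unaffected by the observed variables. It need not be Markov or stationary, and no proxy, linearity or monotonicity is assumed.

Suppose that its lag-two tables are nonsingular and that the unknown graph of instantaneous effects lacks at least one edge. If $r\le q(S-1)+1$, then for almost every transition law, three transitions determine that law among all models with at most $r$ hidden states and an incomplete graph. The law of the hidden process is determined too, and so, given the causal order, is every individual mediation effect. The bound on $r$ and the missing edge are both necessary for finite-horizon identification when $r\ge2$ and the hidden law has full support.

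Under rank conditions that hold generically, we obtain finite-sample confidence sets of root-$n$ diameter, and root-$T$ estimation of the transition law from one trajectory without mixing assumptions on the confounder. For continuous bounded mediators, generic identification holds for every finite $r$, among models whose transition densities are linearly independent across hidden states.

## 1. Introduction

Mediation analysis asks how much of a treatment effect passes through an intermediate variable. Its best known difficulty is that the mediator is not randomized, even when the treatment is. An unrecorded common cause of mediator and outcome can create an apparent pathway or conceal a real one.

Luo, Shi, Wang, Wu and Li (2025) introduced the Markov mediation process for trials in which a treatment is randomized repeatedly and several dependent mediators are recorded each time. They defined the individual mediation effect and derived its form in finite and infinite horizons. Their analysis assumes linear equations and no unobserved confounder, and they leave both extensions open. In their mobile health application, workload is a natural candidate for such a confounder. It may affect sleep, activity and mood together, and a duty schedule need not be Markov or stationary.

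Three lines of research address hidden confounding of this kind. The first uses a randomized variable as an instrument and restricts the structural equations, for instance to be linear or monotone in a scalar error (Ten Have et al., 2007; Torgovitsky, 2015; Holovchak et al., 2025). In particular, Thams et al. (2024) showed that the lags of one instrument can identify many coefficients of a confounded vector autoregression. The second line relies on proxies of the confounder that satisfy exclusion restrictions (Miao, Geng and Tchetgen Tchetgen, 2018; Dukes, Shpitser and Tchetgen Tchetgen, 2023; Bennett and Kallus, 2024; Zhang, Shan and Li, 2026).

The third line restricts the dynamics of the hidden variable. Kasahara and Shimotsu (2009) take it to be constant. Allman, Matias and Rhodes (2009) take it to be Markov, with no direct effects between successive observations. The closest result to ours is that of Hu and Shum (2012). They require the observed and hidden variables to be jointly Markov, and for finite state spaces their injectivity conditions permit no more hidden than observed states. They do allow feedback into the hidden variable, which we exclude. Gassiat and Rousseau (2016) dispense with the Markov property in translation models.

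This article allows the hidden process to have arbitrary dependence over time and to modify every causal mechanism. The problem is difficult for three reasons. The hidden law has exponentially many parameters in the horizon. Every observed variable may affect every variable at the next time point, so none is a designated proxy. Finally, the confounder may have more states than the whole observed system.

Our solution has four components. First, we note that changing the previous treatment moves probability between observed states but not between hidden ones. This gives an explicit formula for the linear span of the hidden transition kernels, and one missing instantaneous edge then singles out the kernels within their span (Theorem 1). Second, we show that the required rank conditions hold generically when the confounder is persistent and

$$r\le r^*:=q(S-1)+1 .$$

Beyond $r^*$, finite-horizon identification generically fails at hidden laws of full support, even if the kernels are known (Theorem 2). This threshold is the main result. Third, we extend the positive result to stationary processes and to continuous mediators (Theorems 3 and 6). Fourth, we prove that the recovery is Lipschitz stable, which yields inference from many short trajectories and estimation from one long trajectory (Theorems 4 and 5).

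Several ingredients are borrowed. Finding points of an algebraic variety within their span is the principle of the trisecant lemma (Chiantini and Ciliberto, 2002), used for tensor decomposition by Johnston, Lovitz and Vijayaraghavan (2023). Inverting a known misclassification matrix is classical; see Kuroki and Pearl (2014). The truncation in our long-run estimator follows Hu and Wager (2023). To our knowledge, the formula for the span and the threshold are new.

Section 2 gives the model and the estimand. Section 3 presents the identification results and the asymptotic theory. Section 4 treats continuous mediators and discusses limitations. All proofs are in the Appendix.

## 2. Model and Definition

### 2.1. Markov mediation process with a hidden confounder

Let $X_t=(M_{t1},\dots,M_{td},R_t)$ collect the mediators and the outcome at time $t$. Until Section 4, each coordinate takes finitely many real values, and at least two. Write $\mathcal X$ for the product state space and $S=|\mathcal X|$.

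The confounder $H_t\in\{1,\dots,r\}$ is never observed. The joint law $P$ of $(X_0,H_1,\dots,H_T)$ is arbitrary. The treatments $A_t\in\{0,\dots,q-1\}$, with $q\ge2$, are i.i.d. with known positive probabilities $\pi(a)$, and are independent of $(X_0,H_{1:T})$. We assume

$$\Pr(X_t=y\mid X_{0:t-1},A_{1:T},H_{1:T})=K_{H_t}(X_{t-1},A_t,y).\tag{1}$$

Instantaneous effects are described by a directed acyclic graph (DAG) $\mathcal G$ on the $d+1$ coordinates, which we number in a causal order with the outcome last. The kernels factorize as

$$K_h(x,a,y)=\prod_{i=1}^{d+1}k_i\big(y_i\mid y_{\mathrm{Pa}(i)},x,a,h\big).\tag{2}$$

The causal mechanisms $k_i$ are arbitrary positive conditional probability tables. They form a relatively open convex set $\Theta_{\mathcal G}$, and "almost every $K$" refers to Lebesgue measure on this set. We call $\mathcal G$ *incomplete* if some pair of coordinates is not joined by an edge.

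A model is a pair $(K,P)$. It determines

$$p(x_{0:T}\mid a_{1:T})=\sum_{h_{1:T}}P(x_0,h_{1:T})\prod_{t=1}^TK_{h_t}(x_{t-1},a_t,x_t).\tag{3}$$

We write $\mathbf p(K,P)$ for the resulting joint law of the observed states and treatments. Two models are *equivalent* if these laws agree. Norms of finite arrays are Euclidean unless stated otherwise.

**Definition 1 (Persistence).** The law $P$ is *persistent* if, for each $x$, the $r\times r$ matrix $P_x(h,h')=\Pr(X_0=x,H_1=h,H_3=h')$ is nonsingular.

Almost every law is persistent. If $(X_0,H_1)$ has full support, persistence also holds when the confounder is constant, or evolves from $H_1$ as a Markov chain with invertible transition matrices. Some condition of this kind is needed: if the $H_t$ are i.i.d. and independent of $X_0$, the data reveal only an average of the kernels.

### 2.2. Individual mediation effect

Fix a mediator $j$ and one of its values $m$. Let $R_t(a)$ be the outcome when all treatments are set to $a$. Let $R_t(a,m)$ be the outcome when, in addition, the factor $k_j$ in (2) is replaced by $\mathbf 1\{y_j=m\}$ at every time $t\ge1$. Neither intervention changes $P$.

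**Definition 2 (Luo et al., 2025).** The individual mediation effect over $T$ time points is

$$\eta_j^{(T)}=\sum_{t=1}^T\Big\{\mathbb ER_t(1)-\mathbb ER_t(0)-\mathbb ER_t(1,m)+\mathbb ER_t(0,m)\Big\}.\tag{4}$$

In the infinite-horizon setting it is $\eta_j^{(\infty)}=\lim_T\eta_j^{(T)}/T$, when the limit exists.

The mechanism $k_i$ is the conditional law of $y_i$ given $y_1,\dots,y_{i-1}$ under $K_h(x,a,\cdot)$. Hence, once the causal order is fixed, (4) is a smooth function of $(K,P)$ that is linear in $P$. Evaluating it does not require knowing the edges of $\mathcal G$.

## 3. Identification of Individual Mediation Effect

### 3.1. An illustrative example

Take two binary mediators, a binary outcome and a binary treatment, so that $S=8$ and $r^*=15$. The observed transition probabilities are

$$\sum_h\Pr(H_t=h\mid X_{t-1}=x)\,K_h(x,a,y).$$

Comparing two values of $x$ mixes the effect of $x$ with a change in the weights. A single time point offers little help, since every law on eight states is a mixture of eight point masses.

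Now imagine a group of subjects who all have $H_3=h$, and in whom switching $A_2$ from 0 to 1 moves $X_2$ from $x'$ to $x$. Comparing the two arms displays $K_h(x,\cdot,\cdot)$ and $K_h(x',\cdot,\cdot)$ with the *same* $h$. No observed history need isolate such a group. A signed combination of histories, however, can act as one. The next subsection shows that we do not need to know which combination does so.

### 3.2. Intermediate quantities

For a history $w=(x_0,a_1,x_1)$, define the observable contrast

$$C_w(x,a,y)=p(x_0,x_1,x,y\mid a_1,1,a)-p(x_0,x_1,x,y\mid a_1,0,a),$$

and let $\mathcal C$ be the span of the $C_w$. For weights $\mu(x,h)$, put

$$K[\mu](x,a,y)=\sum_h\mu(x,h)K_h(x,a,y).$$

We use the same notation for weights $\lambda\in\mathbb R^r$ that do not depend on $x$. By (3), $C_w=K[c_w]$, where

$$c_w(x,h_3)=\sum_{h_1,h_2}P(x_0,h_1,h_2,h_3)K_{h_1}(x_0,a_1,x_1)\{K_{h_2}(x_1,1,x)-K_{h_2}(x_1,0,x)\}.\tag{5}$$

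The term in braces sums to zero over $x$. Therefore, whatever $P$ is,

$$c_w\in\mathcal Z:=\Big\{\mu:\ \sum_x\mu(x,h)=0\text{ for all }h\Big\},\qquad\dim\mathcal Z=(S-1)r .$$

We also need a measure of conditional dependence. Let $s=(i,i',J)$ consist of two distinct coordinates and a set $J$ containing neither. For an array $L(x,a,y)$, define

$$Q_s(L)(x,a,y)=L(y_i,y_{i'},y_J)L(y_J)-L(y_i,y_J)L(y_{i'},y_J),$$

where the terms on the right are marginal sums of $L(x,a,\cdot)$. A kernel that factorizes along an incomplete DAG has $Q_s=0$ for some $s$. Indeed, take nonadjacent $i,i'$, with $i$ earlier in a causal order, and let $J$ consist of the other predecessors of $i'$.

**Assumption 1 (Distinguishability).** For each $x$, the $qS\times r$ matrix $\mathsf K_x$ with columns $K_h(x,\cdot,\cdot)$ has rank $r$.

**Assumption 2 (Relevance).** The vectors $c_w$ span $\mathcal Z$.

**Assumption 3 (Mixing creates dependence).** For every $s$, the map $\lambda\mapsto Q_s(K[\lambda])$ on the hyperplane $\sum_h\lambda_h=1$ has no zeros except possibly the unit vectors $e_1,\dots,e_r$. Its derivative is injective at each unit vector.

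We call $(K,P)$ *regular* if all three hold. Theorem 2 will show when regularity is generic. Let $\sigma(K,P)$ be the $(S-1)r$-th largest singular value of the matrix with columns $C_w$. Given Assumption 1, Assumption 2 says that this observable number is positive.

Write $L^{[x]}$ for the array that agrees with $L$ when its first argument is $x$ and is zero otherwise. Under Assumption 1, define

$$\xi(x,a,y)=\pi(a)^{-1}(\mathsf K_x^\top\mathsf K_x)^{-1}\big(K_1(x,a,y),\dots,K_r(x,a,y)\big)^\top\in\mathbb R^r.\tag{6}$$

### 3.3. Individual mediation effect in a finite-horizon setting

**Theorem 1 (Recovery of the hidden model).** *Let $T\ge3$, let $\mathcal G$ be incomplete, and let $(K,P)$ be regular.*

*(i) We have $r=\dim\mathcal C/(S-1)$ and*

$$\operatorname{span}\{K_1,\dots,K_r\}=\big\{L:\ L^{[x]}-L^{[x']}\in\mathcal C\text{ for all }x\ne x'\big\}.\tag{7}$$

*The $K_h$ are the only kernels in this space that factorize along an incomplete DAG. Moreover,*

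$$P(x_0,h_{1:T})=\mathbb E\Big[\mathbf 1\{X_0=x_0\}\prod_{t=1}^T\xi_{h_t}(X_{t-1},A_t,X_t)\Big].\tag{8}$$

*(ii) Let $(K',P')$ be an equivalent model with at most $r$ hidden states and an incomplete DAG, in any causal order. Then it equals $(K,P)$ up to relabeling the hidden states. If the two DAGs share a causal order, all their individual mediation effects agree.*

The competing model in (ii) need not be regular or persistent, and the position of its missing edge is arbitrary. The conclusion is that the data determine the joint law that would be seen if $H$ were recorded. The only ambiguity left is the usual one of orienting the DAG.

**Theorem 2 (Sharp threshold).** *Let $T\ge3$ and $r^*=q(S-1)+1$. Fix $\mathcal G$, $j$ and $m$.*

*(i) If $r\le r^*$, then for every persistent $P$, the model $(K,P)$ is regular for almost every $K$.*

*(ii) If $r>r^*$, then for almost every $K$ and every $P$ of full support, there are equivalent models $(K,P')$, with the same $K$, that have different values of $\eta_j^{(T)}$.*

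*(iii) If $\mathcal G$ is complete and $r\ge2$, then for every persistent $P$ and almost every $K$, there are equivalent models with the same $r$ and $\mathcal G$ that have different values of $\eta_j^{(T)}$.*

*In particular, let $r\ge2$ and let $P$ be persistent with full support. For almost every $K$, the effect $\eta_j^{(T)}$ is identified among models with $r$ hidden states and graph $\mathcal G$ if and only if $r\le r^*$ and $\mathcal G$ is incomplete.*

We make three remarks. First, part (i) holds for each persistent $P$, and not only for generic $P$. It therefore covers constant and Markov confounders, and the analyst need not know that they have this form. Second, each additional treatment arm raises the threshold by $S-1$, whereas a longer trial does not raise it. Third, the alternatives in (ii) and (iii) can be taken arbitrarily close to the true model, so even local identification fails.

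### 3.4. Individual mediation effect in an infinite-horizon setting

When the whole process is stationary, the joint law of $X_0$ and $H$ depends on $K$. We denote it by $P^K$. Theorem 2 holds $P$ fixed as $K$ varies, so this case needs a separate statement.

**Theorem 3 (Identification for infinite-horizon).** *Let $H$ be stationary and ergodic. Then $\eta_j^{(\infty)}$ exists for every $K\in\Theta_{\mathcal G}$ and does not depend on the initial state.*

*Suppose further that the matrix $\Pr(H_1=h,H_3=h')$ is nonsingular, $r\le r^*$, and $\mathcal G$ is incomplete. Then $(K,P^K)$ is regular for almost every $K$. For such $K$, the stationary observed law determines $K$ and the law of $H$ in the sense of Theorem 1(ii). Given the causal order, it determines $\eta_j^{(\infty)}$.*

### 3.5. Asymptotic theory

In this subsection $r$ and the causal order are given. Let $\mathcal M_r$ be the class of models with $r$ hidden states, some of which may have probability zero, and any incomplete DAG compatible with that order. No step below selects a graph.

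For $n$ independent trajectories of fixed length $T\ge3$, with empirical law $\widehat{\mathbf p}$, define

$$\mathrm{CS}_\alpha=\Big\{\eta_j^{(T)}(K',P'):\ (K',P')\in\mathcal M_r,\ \|\mathbf p(K',P')-\widehat{\mathbf p}\|\le(\alpha n)^{-1/2}\Big\}.$$

**Theorem 4 (Inference for finite-horizon).** *For every $n$ and every true model in $\mathcal M_r$, the set $\mathrm{CS}_\alpha$ contains $\eta_j^{(T)}$ with probability at least $1-\alpha$. If the true model is regular, the diameter of $\mathrm{CS}_\alpha$ is $O_P(n^{-1/2})$.*

Now consider one trajectory, with $T\to\infty$. Let $\bar\eta_T$ be the value of $\eta_j^{(T)}/T$ conditional on the subject's own $(X_0,H_{1:T})$. This target does not require stationarity. Let $D_\ell(K;h_{1:\ell})$ be the $\ell$-th summand of (4) when the process starts from a fixed reference state and $H_{1:\ell}=h_{1:\ell}$. The estimator has three steps.

1. Compute the empirical law $\widehat{\mathbf p}$ of the windows $(X_t,A_{t+1},X_{t+1},\dots,A_{t+3},X_{t+3})$, $0\le t\le T-3$.
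2. Choose a three-transition model $(\widehat K,\widehat P)\in\mathcal M_r$ that minimizes $\|\mathbf p(K',P')-\widehat{\mathbf p}\|$ to within $T^{-1/2}$. Compute $\widehat\xi$ from (6), with a pseudoinverse if necessary.
3. For a window length $\ell\le T/2$, set

$$\widehat\eta=\sum_{h_{1:\ell}}D_\ell(\widehat K;h_{1:\ell})\ \frac1{T-\ell+1}\sum_{t=0}^{T-\ell}\prod_{u=1}^{\ell}\widehat\xi_{h_u}(X_{t+u-1},A_{t+u},X_{t+u}).$$

Let $P_T$ be the unobserved empirical law of $(X_t,H_{t+1},H_{t+2},H_{t+3})$ over the same windows as in step 1.

**Theorem 5 (Estimation from one trajectory).** *Let $\mathcal G$ be incomplete and let $K$ satisfy Assumptions 1 and 3. Let $H$ be any process for which $1/\sigma(K,P_T)=O_P(1)$. Then, up to relabeling, $\|\widehat K-K\|=O_P(T^{-1/2})$. There are constants $\rho<1<B$, depending only on $K$ and $\pi$, such that*

$$\widehat\eta-\bar\eta_T=O_P\big(\rho^{\ell}+B^{\ell}T^{-1/2}\big).$$

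*Under all the hypotheses of Theorem 3, these conditions hold for almost every $K$, and $\bar\eta_T\to\eta_j^{(\infty)}$ almost surely.*

Any choice $\ell\to\infty$ with $\ell=o(\log T)$ is consistent. Taking $\ell$ to be a small multiple of $\log T$ gives a polynomial rate for $\bar\eta_T$. We do not claim that this rate is optimal.

## 4. Conclusion and Discussion

For generic mechanisms, sequential randomization and one missing instantaneous edge make a persistent confounder with at most $q(S-1)+1$ states as informative, at the population level, as a recorded one. We close with an extension and some limitations.

### 4.1. Extension to continuous mediators

Since $r^*$ grows with $S$, one expects no upper limit on $r$ for continuous variables. Let $\mathcal X=[0,1]^{d+1}$, and let the $k_i$ in (2) be positive, jointly continuous conditional densities. Let $\Theta^c_{\mathcal G,r}$ consist of those mechanisms for which $K_1(x,\cdot,\cdot),\dots,K_r(x,\cdot,\cdot)$ are linearly independent at every $x$. Under the supremum norm this is a nonempty open subset of a complete metric space.

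**Theorem 6 (Continuous mediators).** *Let $r$ be any positive integer, $T\ge3$, and $\mathcal G$ incomplete. Suppose $P$ has a density that is continuous in $x_0$, and that the corresponding matrices $P_x$ are nonsingular for all $x$. Then the following holds for every $K$ in a dense $G_\delta$ subset of $\Theta^c_{\mathcal G,r}$.*

*Every equivalent model with mechanisms in $\Theta^c_{\mathcal G',r'}$, where $r'\le r$ and $\mathcal G'$ is incomplete, equals $(K,P)$ up to relabeling. In particular, all individual mediation effects are identified in this class, given the causal order.*

### 4.2. Limitations

Our model and that of Luo et al. are not nested. We allow nonlinear mechanisms and confounding, but the mechanisms may change over time only through $H_t$. The hidden process has finitely many states and does not respond to the treatment or the mediators, so unobserved mediators are excluded. Identification is relative to models with no more hidden states than the truth, which rules out, for example, an additional serially independent confounder.

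The converse in Theorem 2(ii) concerns finite horizons. Whether the long-run effect under stationarity has the same threshold remains open. Finally, the optimization in Section 3.5 is nonconvex, and the constants may be large when $r$ is near $r^*$. We have not studied numerical performance.

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Bennett, A. and Kallus, N. (2024). Proximal reinforcement learning: efficient off-policy evaluation in partially observed Markov decision processes. *Oper. Res.* 72.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Trans. Amer. Math. Soc.* 354.

Dukes, O., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). Proximal mediation analysis. *Biometrika* 110.

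Gassiat, E. and Rousseau, J. (2016). Nonparametric finite translation hidden Markov models and extensions. *Bernoulli* 22.

Holovchak, A., Saengkyongam, S., Meinshausen, N. and Shen, X. (2025). Distributional instrumental variable method. arXiv:2502.07641.

Hu, Yingyao and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171.

Hu, Yuchen and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.

Johnston, N., Lovitz, B. and Vijayaraghavan, A. (2023). Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *Proc. FOCS*.

Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

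Luo, L., Shi, C., Wang, J., Wu, Z. and Li, L. (2025). Multivariate dynamic mediation analysis under a reinforcement learning framework. *Ann. Statist.* 53. arXiv:2310.16203.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Ten Have, T. R., Joffe, M. M., Lynch, K. G., Brown, G. K., Maisto, S. A. and Beck, A. T. (2007). Causal mediation analyses with rank preserving models. *Biometrics* 63.

Thams, N., Søndergaard, R., Weichwald, S. and Peters, J. (2024). Identifying causal effects using instrumental time series: nuisance IV and correcting for the past. *J. Mach. Learn. Res.* 25.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

Zhang, X., Shan, J. and Li, W. (2026). Proximal mediation analysis with unmeasured treatment-induced confounding. arXiv:2607.02901.

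## Appendix

We use two standard facts.

(F1) A real-analytic function on a connected open set either vanishes identically or is nonzero almost everywhere. Applied to minors, this shows that a lower bound on the rank of an analytic matrix holds almost everywhere once it holds at one point.

(F2) If a semialgebraic set projects into a set of dimension $b$ with all fibers of dimension at most $c$, then its dimension is at most $b+c$. Projections do not increase dimension (Bochnak, Coste and Roy, 1998).

Product distributions factorize along every DAG, and point masses $\delta_y$ arise in the closure of $\Theta_{\mathcal G}$. A polynomial that is nonzero at a point of this closure is nonzero almost everywhere on $\Theta_{\mathcal G}$.

### A.1. Proof of Theorem 1

*Part (i).* By Assumptions 1 and 2, the map $\mu\mapsto K[\mu]$ is injective and $\mathcal C=K[\mathcal Z]$. This gives the formula for $r$.

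If $L=K[\lambda]$, then $L^{[x]}-L^{[x']}=K[(\delta_x-\delta_{x'})\otimes\lambda]$ belongs to $\mathcal C$. Conversely, let $L$ belong to the right side of (7), and fix $x$. For $x'\ne x$, write $L^{[x]}-L^{[x']}=K[\mu]$ with $\mu\in\mathcal Z$. Assumption 1 forces $\mu(z,\cdot)=0$ for $z\notin\{x,x'\}$. Hence $\mu(x',\cdot)=-\lambda$, where $\lambda=\mu(x,\cdot)$, and

$$L(x,\cdot,\cdot)=\mathsf K_x\lambda,\qquad L(x',\cdot,\cdot)=\mathsf K_{x'}\lambda .$$

The first equation determines $\lambda$ independently of $x'$. Thus $L=K[\lambda]$, which proves (7).

If $K[\lambda]$ is a kernel, then $\sum_h\lambda_h=1$. If it also factorizes along an incomplete DAG, Assumption 3 makes $\lambda$ a unit vector.

Let $\mathcal F_t$ be generated by the entire hidden process and the observations up to time $t$. By (1) and (6),

$$\mathbb E\{\xi(X_{t-1},A_t,X_t)\mid\mathcal F_{t-1}\}=e_{H_t}.\tag{9}$$

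Iterating (9) backward from $t=T$ gives (8).

*Part (ii).* We prove a quantitative version, which is also needed later.

**Lemma 1 (Stability).** *Let $K$ satisfy Assumptions 1 and 3, and let $\sigma_0>0$. There is a constant $c=c(K,\pi,\sigma_0)$ with the following property. Suppose $\sigma(K,P)\ge\sigma_0$. Let $(K',P')$ have $r$ hidden states and an incomplete DAG, and suppose that the laws of the first three transitions differ by at most $\varepsilon$. Then $\|K'-K\|\le c\varepsilon$ after relabeling.*

*Proof.* Kernel entries are bounded, so we may assume that $\varepsilon$ is small. All implied constants depend only on $K,\pi,\sigma_0$. Write $s_r$ for the $r$-th largest singular value.

Fix $h$ and $x\ne x'$. Since $\sigma(K,P)\ge\sigma_0$, the $C_w$ span $K[\mathcal Z]$, and $K_h^{[x]}-K_h^{[x']}=\sum_w\phi_wC_w$ with $\phi=O(1)$. The competing contrasts satisfy $K'[c_w']=C_w+O(\varepsilon)$. Therefore

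$$K_h^{[x]}-K_h^{[x']}=K'[\mu]+O(\varepsilon),\qquad\mu=\sum_w\phi_wc'_w\in\mathcal Z,\qquad\mu=O(1).\tag{10}$$

Reading block $x$ of (10) for every $h$ gives $\mathsf K_x=\mathsf K'_xN+O(\varepsilon)$ for a bounded $r\times r$ matrix $N$. Since $s_r(\mathsf K_x'N)\le s_r(\mathsf K_x')\|N\|$, the number $s_r(\mathsf K_x')$ is bounded away from zero. This holds for every $x$.

The blocks $z\notin\{x,x'\}$ of (10) now give $\mu(z,\cdot)=O(\varepsilon)$. Block $x$ gives $\mu(x,\cdot)=\gamma_h+O(\varepsilon)$, where $\gamma_h=(\mathsf K_x')^+K_h(x,\cdot,\cdot)$ does not depend on $x'$. As $\mu\in\mathcal Z$, we get $\mu(x',\cdot)=-\gamma_h+O(\varepsilon)$. Keeping $x$ fixed and varying $x'$ yields

$$K_h=K'[\gamma_h]+O(\varepsilon).$$

The matrix $\Gamma=(\gamma_1,\dots,\gamma_r)$ is bounded. So is its inverse, because $s_r(\mathsf K_x'\Gamma)\le\|\mathsf K_x'\|s_r(\Gamma)$. Hence $K'_g=K[\lambda^g]+O(\varepsilon)$, where $\lambda^g$ is column $g$ of $\Gamma^{-1}$. Summing over $y$ shows that the entries of $\lambda^g$ add to $1+O(\varepsilon)$. After an $O(\varepsilon)$ adjustment they add to one.

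For some $s$ we have $Q_s(K_g')=0$, and so $Q_s(K[\lambda^g])=O(\varepsilon)$. On bounded subsets of the hyperplane, Assumption 3 gives

$$\min_h\|\lambda-e_h\|\le c'\|Q_s(K[\lambda])\|.$$

Near a zero this follows from injectivity of the derivative, and elsewhere from compactness. Thus each $\lambda^g$ is within $O(\varepsilon)$ of a unit vector. Since $\Gamma$ is bounded, distinct columns of $\Gamma^{-1}$ stay a fixed distance apart. The unit vectors are therefore distinct. $\square$

To finish, pad $(K',P')$ to $r$ states by adding copies of a kernel with probability zero. Lemma 1 with $\varepsilon=0$ gives $K'=K$ after relabeling. Formula (8), which uses only Assumption 1, then gives $P'=P$. The claim about effects follows from Section 2.2. $\square$

### A.2. Proof of Theorem 2

*Part (i).* Since $q\ge2$, we have $r\le r^*\le qS-1$. We verify the three assumptions.

**Assumption 1.** Each column of $\mathsf K_x$ lies in

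$$\mathcal V=\Big\{L(a,y):\ \sum_yL(a,y)\text{ does not depend on }a\Big\},\qquad\dim\mathcal V=r^*.$$

The arrays consisting of one point mass for each arm span $\mathcal V$. Different columns have separate parameters. Hence the first $\min(r,r^*)$ columns of $\mathsf K_x$ are independent at some point of the closure of $\Theta_{\mathcal G}$, and therefore almost everywhere.

**Assumption 3.** Fix $s=(i,i',J)$ and two states $y,y'$ that differ exactly in coordinates $i$ and $i'$. For a vector $\nu\in\mathbb R^{\mathcal X}$, let $F(\nu)$ be the quadratic expression defining $Q_s$, evaluated at $y$. Then

$$F\{b\delta_y+(1-b)\delta_{y'}\}=b(1-b)\qquad(b\in\mathbb R).\tag{11}$$

The parameters split into $qS$ separate blocks indexed by $(x,a)$.

Suppose $\sum_h\lambda_h=1$ and $\lambda$ is not a unit vector. Then some $\lambda_g\notin\{0,1\}$. Within one block, give state $g$ the law $\delta_y$ and all other states the law $\delta_{y'}$. By (11), $F\{K[\lambda](x,a,\cdot)\}$ is a nonzero polynomial in the parameters of that block. The parameters for which it vanishes in every block thus have codimension at least $qS$. The vector $\lambda$ ranges over a semialgebraic set of dimension at most $r-1<qS$. By (F2), the parameters admitting any such $\lambda$ form a null set.

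For the derivative at $e_h$, take $\omega\ne0$ with $\sum_g\omega_g=0$. Some $g\ne h$ has $\omega_g\ne0$. Within one block, give state $g$ the law $\delta_{y'}$ and all others the law $\delta_y$. By (11), the derivative of $F$ in direction $\omega$ equals $\omega_g$. It is therefore a nonzero polynomial in each block, and the same dimension count applies with $\omega$ in place of $\lambda$. There are finitely many $s$ and $h$.

**Assumption 2.** By (F1), it suffices to find one $K\in\Theta_{\mathcal G}$ that satisfies it. We use a family in which (5) factorizes.

Fix a state $o$. For $x\ne o$, choose a coordinate $i(x)$ in which $x$ differs from $o$, and let $x^-$ be $x$ with that coordinate reset to its value in $o$. The edges $\{x,x^-\}$ form a spanning tree. Hence the vectors $\delta_x-\delta_{x^-}$ are a basis of the space $\mathbb R_0^{\mathcal X}$ of vectors with sum zero. Choose $i(o)$ arbitrarily.

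Consider the kernels

$$K_h(x,a,y)=\nu_x(y)\{1+\beta_{x,a}(h)\,u_x(y_{i(x)})\}.\tag{12}$$

Here $\nu_x$ is a positive product distribution, $u_x$ has mean zero under $\nu_x$, and the vectors $\beta_{x,a}\in\mathbb R^r$ keep (12) positive. Each row is a product distribution, so these kernels belong to $\Theta_{\mathcal G}$. Parametrize $u_x$ by its product with the $i(x)$-th marginal of $\nu_x$, which is an arbitrary vector with sum zero. The parameter set is then relatively open. It is connected, since $\beta$ can be shrunk to zero.

Put $f_x(y)=\nu_x(y)u_x(y_{i(x)})$. For $w=(x,a,z)$, equation (5) becomes $c_w=f_z\otimes V^z_{x,a}$, where

$$V^z_{x,a}(h_3)=\sum_{h_1,h_2}P(x,h_1,h_2,h_3)K_{h_1}(x,a,z)\{\beta_{z,1}(h_2)-\beta_{z,0}(h_2)\}.$$

Since $\mathcal Z=\mathbb R_0^{\mathcal X}\otimes\mathbb R^r$, Assumption 2 follows from these $S+1$ conditions:

- (a) the vectors $f_z$ span $\mathbb R_0^{\mathcal X}$;
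- (b$_z$) for the given $z$, the vectors $V^z_{x,a}$ span $\mathbb R^r$.

By (F1) applied to the family (12), it is enough to satisfy each condition at a separate parameter value.

For (a), take $\beta=0$ and concentrate $\nu_x$ near $x$. Then $u_x$ can be chosen to make $f_x$ arbitrarily close to $\delta_x-\delta_{x^-}$ for every $x\ne o$.

For (b$_z$), choose a state $x^\circ$ that differs from $z$ in every coordinate. Let all $\nu_x$ equal one positive product distribution $\nu$, with marginals $\nu^i$ and with $\nu(x^\circ)\ge1-\tau$, where $\tau\le1/2$. For $i=i(x)$, set

$$u_x(z_i)=1,\qquad u_x(x_i^\circ)=-\nu^i(z_i)/\nu^i(x_i^\circ),$$

and let $u_x=0$ elsewhere. Thus $|u_x|\le1$. Require $|\beta_{x,a}(h)|\le1/2$ and $\beta_{z,1}=\beta_{z,0}+\tfrac14\mathbf 1$. Then

$$V^z_{x,a}=\tfrac14\nu(z)\,P_x^\top(\mathbf 1+\beta_{x,a}).\tag{13}$$

The $qS-1\ge r$ vectors $\beta_{x,a}$ with $(x,a)\ne(z,1)$ vary freely near zero. Every $P_x$ is nonsingular, so the corresponding vectors (13) vary freely over nonempty open sets. We can choose $r$ of them successively to be independent. This proves (i).

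*Part (ii).* Choose a state $x$ with $x_j\ne m$. For almost every $K$, the first $r^*$ columns of $\mathsf K_x$ are a basis of $\mathcal V$. There are then unique vectors $v_1,v_2\in\mathbb R^r$, with $v_1$ and $v_2-e_{r^*+1}$ supported on $\{1,\dots,r^*\}$, such that

$$(\mathsf K_xv_1)(a,\cdot)=\delta_x\ \text{ for every }a,\qquad\mathsf K_xv_2=0.$$

Their entries sum to one and zero, respectively. Define the signed measure

$$\Delta=\delta_x\otimes v_1\otimes v_2\otimes e_1\otimes\dots\otimes e_1 .$$

It has total mass zero. Substituting it for $P$ in (3) gives zero, because the first transition forces $x_1=x$ and the second then vanishes. If $P$ has full support, $P+\varepsilon\Delta$ is therefore a probability law for small $|\varepsilon|$, and $(K,P+\varepsilon\Delta)$ is equivalent to $(K,P)$.

By linearity, it remains to show that $\eta_j^{(T)}(K,\Delta)\ne0$ almost everywhere. This is a rational function of the mechanisms, so one point of the closure at which the basis property holds and the value is nonzero suffices. The terms of (4) without intervention on the mediator vanish, since they are linear functions of (3).

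Take mechanisms that are point masses and ignore their instantaneous parents. Choose the first $r^*$ columns of $\mathsf K_x$ to be a basis of $\mathcal V$. Let $R^+\ne R^-$ be two outcome values. From every state $z\ne x$, let the next outcome be $R^+$ if $(a,h)=(1,r^*+1)$, and $R^-$ otherwise.

For these mechanisms, the intervention simply overwrites coordinate $j$ with $m$. Under $\Delta$, the intervened process thus moves to a single state different from $x$ at time 1, and it never returns to $x$. At time 2, arm 1 contributes $R^+-R^-$ and arm 0 contributes zero. Every other time contributes a multiple of $\sum_hv_2(h)=0$. Hence $\eta_j^{(T)}(K,\Delta)=R^--R^+\ne0$.

*Part (iii).* For small $\varepsilon>0$, let

$$K_1'=(1+\varepsilon)K_1-\varepsilon K_2,\qquad K_h'=K_h\quad(h\ne1).$$

These kernels are positive, so they factorize along the complete DAG. Obtain $P'$ from $P$ by independently changing each occurrence of hidden state 1 to state 2 with probability $\varepsilon/(1+\varepsilon)$. Since $(K_1'+\varepsilon K_2)/(1+\varepsilon)=K_1$, the two models are equivalent.

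The derivative of $\eta_j^{(T)}(K',P')$ at $\varepsilon=0$ is analytic in $K$. We find one point at which it is nonzero. Let all rows be product distributions that do not depend on $x$. Let them depend on $h$ only in arm 1, and there only through the marginals of $M_j$ and $R$. Write $b_h$ for the probability that $M_j=m$, and $\bar R_h$ for the mean outcome, in that arm. The intervened mean under $K_1'$ is

$$\frac{(1+\varepsilon)b_1\bar R_1-\varepsilon b_2\bar R_2}{(1+\varepsilon)b_1-\varepsilon b_2}=\bar R_1+\varepsilon\frac{b_2}{b_1}(\bar R_1-\bar R_2)+O(\varepsilon^2).$$

Accounting for the mass moved to state 2, the derivative is

$$-(\bar R_1-\bar R_2)\Big(\frac{b_2}{b_1}-1\Big)\sum_{t=1}^T\Pr(H_t=1).$$

Persistence gives $\Pr(H_1=1)>0$, so this is nonzero when $b_1\ne b_2$ and $\bar R_1\ne\bar R_2$. Now apply (F1).

The final assertion of the theorem combines (i)–(iii) with Theorem 1. $\square$

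### A.3. Proof of Theorem 3

Let $\kappa>0$ be the smallest entry of $K$, and put $\rho=1-\kappa$. Each transition matrix appearing in (4), with or without the intervention on the mediator, has a column whose entries are all at least $\kappa$. It therefore contracts total variation distance by the factor $\rho$. If $F_{\ell,T}$ denotes the empirical law of the hidden windows of length $\ell$, then, for every hidden path and initial state,

$$\bar\eta_T=\sum_{h_{1:\ell}}F_{\ell,T}(h_{1:\ell})D_\ell(K;h_{1:\ell})+O(\rho^\ell+\ell/T).\tag{14}$$

Apply the ergodic theorem for fixed $\ell$, and then let $\ell\to\infty$. This shows that $\bar\eta_T$ converges almost surely to a constant that does not depend on $X_0$. By bounded convergence, that constant is $\eta_j^{(\infty)}$.

Extend $H$ to negative times, and put $\bar K_h=\sum_a\pi(a)K_h(\cdot,a,\cdot)$. In the stationary process,

$$\Pr(X_0=\cdot\mid H)=\lim_{u\to\infty}\delta_o\bar K_{H_{-u}}\cdots\bar K_{H_0}.\tag{15}$$

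On complex row vectors with sum zero, each $\bar K_h$ has $\ell^1$ operator norm at most $1-S\kappa$. The norm stays below one in a complex neighborhood of $K$ within the matrices with unit row sums. There (15) converges geometrically, uniformly in $H$. Thus the table $P^K(x,h_1,h_2,h_3)$ is analytic in $K$.

Assumptions 1 and 3 do not involve $P$. For Assumption 2, analyticity lets us reuse the reduction to (a) and (b$_z$) in Section A.2. Only (b$_z$) needs a new argument, because $P_x$ in (13) now depends on $\beta$.

Use the same construction, with the additional constraint $\sum_a\pi(a)\beta_{x^\circ,a}=0$. The span of the vectors $\mathbf 1+\beta_{x,a}$ then contains $\mathbf 1$. Moreover, $qS-2\ge r-1$ of the $\beta_{x,a}$ still vary freely near zero. Fix $\beta$, independently of $\tau$, so that this span is $\mathbb R^r$.

The constraint gives $\bar K_h(x^\circ,\cdot)=\nu$. All other rows of $\bar K_h$ lie between $\nu/2$ and $3\nu/2$. Hence $\Pr(X_{-1}\ne x^\circ\mid H)\le3\tau/2$, and

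$$\Pr(X_0=x\mid H)=\nu(x)\{1+O(\tau)\}$$

uniformly in $x$ and $H$. As $\tau\to0$, each matrix $P_x/\nu(x)$ tends to the nonsingular matrix $\Pr(H_1=h,H_3=h')$. The vectors (13) therefore span $\mathbb R^r$ for small $\tau$.

This proves regularity for almost every $K$. The remaining claims follow by applying Theorem 1 at every horizon. $\square$

### A.4. Proof of Theorem 4

An empirical probability vector satisfies $\mathbb E\|\widehat{\mathbf p}-\mathbf p(K,P)\|^2\le1/n$. Markov's inequality gives the coverage statement.

Every model contributing to $\mathrm{CS}_\alpha$ has an observed law within

$$\varepsilon_n=(\alpha n)^{-1/2}+\|\widehat{\mathbf p}-\mathbf p(K,P)\|=O_P(n^{-1/2})$$

of the truth. At a regular model, Lemma 1 gives $K'=K+O(\varepsilon_n)$ after relabeling, uniformly over these models. For small $\varepsilon_n$, (6) and (8) then give $P'=P+O(\varepsilon_n)$. The effect is a smooth function of $(K,P)$, which proves the bound on the diameter. $\square$

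### A.5. Proof of Theorem 5

Let $I_t$ be the indicator vector of the observed three-transition window starting at time $t$. The average of $\mathbb E(I_t\mid\mathcal F_t)$ over these windows is $\mathbf p(K,P_T)$. The centered vectors $I_t-\mathbb E(I_t\mid\mathcal F_t)$ have mean squared norm at most one, and are uncorrelated at lags of three or more. Hence, whatever the law of $H$,

$$\mathbb E\|\widehat{\mathbf p}-\mathbf p(K,P_T)\|^2\le5/(T-2).$$

Since $(K,P_T)\in\mathcal M_r$, the definition of the estimator gives $\|\mathbf p(\widehat K,\widehat P)-\mathbf p(K,P_T)\|=O_P(T^{-1/2})$. Apply Lemma 1 on the event $\sigma(K,P_T)\ge\sigma_0$, whose probability is close to one for small $\sigma_0$ and large $T$. After relabeling, $\widehat K-K$ and $\widehat\xi-\xi$ are $O_P(T^{-1/2})$. The estimator $\widehat\eta$ does not depend on the labels.

Let $b\ge1$ bound the entries of $\xi$. Let $\widetilde F(h_{1:\ell})$ be the average of products in step 3, computed with the true $\xi$. By (9), the product starting at time $t$ has conditional mean $\mathbf 1\{H_{t+1:t+\ell}=h_{1:\ell}\}$ given $\mathcal F_t$. The centered products have variance at most $b^{2\ell}$ and are uncorrelated at lags of $\ell$ or more. Therefore

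$$\mathbb E\sum_{h_{1:\ell}}\big|\widetilde F(h_{1:\ell})-F_{\ell,T}(h_{1:\ell})\big|\le(rb)^\ell\sqrt{4\ell/T}.$$

Replacing $\xi$ by $\widehat\xi$ changes each product by $\ell(2b)^\ell O_P(T^{-1/2})$. Replacing $K$ by $\widehat K$ changes $D_\ell$ by $\ell\,O_P(T^{-1/2})$, as one sees by telescoping products of stochastic matrices. Both bounds are uniform in $t$ and $h_{1:\ell}$, and $D_\ell$ is uniformly bounded. Summing over the $r^\ell$ hidden windows and using (14) gives the stated rate with $B=4rb$.

Finally, assume the hypotheses of Theorem 3. Generate the transitions from $H$ and i.i.d. auxiliary variables, in such a way that with probability $\kappa$ the next state is $o$ regardless of the present state, treatment and confounder. The stationary process is then a factor of the product of an ergodic process and an independent i.i.d. process, so it is ergodic. The observed process coincides with it after the first such reset. Thus $P_T$ converges almost surely to the stationary table, and $\sigma(K,P_T)\to\sigma(K,P^K)$, which is positive for almost every $K$. The convergence of $\bar\eta_T$ was proved in Section A.3. $\square$

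### A.6. Proof of Theorem 6

Replace sums over states by integrals, and let $\mathcal Z=\{\mu\in L^2(\mathcal X)^r:\int\mu=0\}$. For bounded measurable $\phi$, put $c_\phi=\int\phi(w)c_w\,dw\in\mathcal Z$. The function $K[c_\phi]$ is determined by the observed law.

**Step 1: a countable family of dense open sets.** For each positive integer $N$ and each dyadic step function $\mu\in\mathcal Z$ with rational values, let

$$O_{\mu,N}=\{K:\ \|c_\phi-\mu\|_{L^2}<1/N\text{ for some }\phi\}.$$

Let $O_N$ be the set of $K$ such that $\|Q_s(K[\lambda])\|_{L^1}>0$ for every $s$ and every $\lambda$ in the compact set

$$\Big\{\lambda:\ \sum_h\lambda_h=1,\ \|\lambda\|\le N,\ \min_h\|\lambda-e_h\|\ge1/N\Big\}.$$

All these sets are open. We show that they are dense.

Given $K$, average each $k_i$ over the cells of a fine dyadic grid on which $\mu$ is a step function. The result is uniformly close to $k_i$ and represents a finite-state model whose states are the cells. For a fine enough grid, $r\le q(S-1)+1$. The matrices $P_x$ integrated over cells are also nonsingular, by uniform continuity and compactness.

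By Theorem 2(i), an arbitrarily small perturbation makes this finite-state model regular. The corresponding step kernel $K^\circ$ has $c_\phi=\mu$ for some step function $\phi$, and it satisfies the condition defining $O_N$.

Now average the step mechanisms over balls of radius $\delta$ within the cube, and renormalize in $y_i$. This gives positive continuous mechanisms that remain uniformly close to the original $k_i$, and hence lie in $\Theta^c_{\mathcal G,r}$. As $\delta\to0$, their kernels converge to $K^\circ$ boundedly and almost everywhere. Under this convergence, $c_\phi$ converges in $L^2$, and $Q_s(K[\lambda])$ converges in $L^1$ uniformly for bounded $\lambda$. For small $\delta$ the smoothed kernel therefore lies in $O_{\mu,N}\cap O_N$.

By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. On it, the $c_\phi$ are dense in $\mathcal Z$, and $Q_s(K[\lambda])=0$ with $\sum_h\lambda_h=1$ forces $\lambda$ to be a unit vector.

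**Step 2: identification.** Fix such a $K$ and an equivalent $(K',P')$ as in the theorem. Let $\mathcal Z'$ be the analogue of $\mathcal Z$ with $r'$ components.

The Gram matrix of the functions $K_g'(x,\cdot,\cdot)$ is continuous and positive definite on the compact cube. Hence $\mu'\mapsto K'[\mu']$ is bounded below on $L^2$, and $K'[\mathcal Z']$ is closed. Since $K[c_\phi]=K'[c'_\phi]$ for every $\phi$, density gives $K[\mathcal Z]\subset K'[\mathcal Z']$.

Apply this to $\mu=f\otimes e_h$, where $f$ is bounded with integral zero. Taking first an $f$ with values $\pm1$ shows that

$$K_h(x,\cdot,\cdot)=\sum_g\gamma_{gh}(x)K_g'(x,\cdot,\cdot)$$

for almost every $x$, with unique bounded coefficients. For general $f$, uniqueness shows that the preimage of $K[f\otimes e_h]$ is $(f\gamma_{gh})_g$. It lies in $\mathcal Z'$, so $\int f\gamma_{gh}=0$ for every such $f$. Thus each $\gamma_{gh}$ is constant almost everywhere, and by continuity each $K_h$ lies in the span of the $K_g'$.

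The $K_h$ are linearly independent and $r'\le r$, so $r'=r$ and the two spans agree. Each $K_g'$ is then some $K[\lambda]$ with $\sum_h\lambda_h=1$, and it satisfies $Q_s=0$ for some $s$. By Step 1 it equals one of the $K_h$. Linear independence makes this correspondence a permutation.

Finally, (6), (8) and (9) remain valid with the Gram matrix in place of $\mathsf K_x^\top\mathsf K_x$ and with events $\{X_0\in E\}$ in place of $\{X_0=x_0\}$. Hence $P'=P$ after the same relabeling. $\square$
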